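\documentclass[11pt,letterpaper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\esp}[1]{{\mathbb E}\left[#1\right]}
\newcommand{\pr}[1]{{\mathbb P}\left[#1\right]}
\newcommand{\ind}{{\mathrm{1\mskip-4mu l}}}
\newcommand{\gre}{{\mathbf e}}

\begin{document}
\title{A short proof of stability for a class of non-monotonic systems of parallel queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $S$ parallel queues in which a customer takes a free server when there is one, and otherwise the server with the $(p+1)$-th smallest workload, where $1\le p<S$. Moyal proved that a stationary workload exists for a GI/GI input with finite means and unbounded inter-arrival times, under an explicit sufficient condition on the load. We give a short proof of this theorem. A sum of exponentials of the workloads satisfies a scalar affine inequality along every trajectory, and Birkhoff's Theorem turns this inequality into a finite stationary bound. Under the same assumptions, the argument also gives uniqueness, and coupling in finite time from every initial state.
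\end{abstract}
{\bf keywords:} Parallel queues, Stochastic recursions, Exponential potential, Coupling;\\
{\bf subject class (MSC 2020):} Primary 60K25, Secondary 60G10.

\section{Introduction}
\label{sec:intro}
In this paper, we give an elementary proof of a stability theorem of Moyal \cite{Moy} for parallel queues whose customers do not always join the least loaded server.

Take $S$ servers, each with a line of its own. If every customer picks the server with the least residual work, the ordered vector of workloads obeys the recursion of Kiefer and Wolfowitz \cite{KW55}. That recursion is monotonic, so a stationary state can be built by the backward scheme of Loynes \cite{Loynes62}; see \cite{BacBre}. Under the policy J$_{p+1}$SW (Join the $(p+1)$-th Shortest Workload) of \cite{Moy}, a customer takes a free server if possible, and otherwise the server of rank $p+1$ in increasing order of workloads. Monotonicity is then lost.

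Theorem 1 of \cite{Moy} provides a stationary state nonetheless, for a GI/GI input with unbounded inter-arrival times, under the load condition (\ref{eq:condZ}) below. Its proof introduces three auxiliary monotonic vector recursions, solves each by Loynes's scheme, and compares them with one another and with the queue. The solution of the third is shown to be finite by contradiction, in two stages, and the conclusion comes from the theorem on renovating events of Borovkov and Foss \cite{BorFoss92}. We know of no other proof. The same strategy was later applied to queues with impatience \cite{MoyImp}. Moyal and Perry \cite{MoyPer} study related policies, based on queue lengths, with a quadratic Lyapunov function; their model has Poisson arrivals and exponential services.

Our proof works on the queue itself, in three steps.
\begin{enumerate}
\item Once the initial work is done, a customer can find all servers busy only if the infinite-server queue with the same input holds at least $p$ customers. This is a counting argument.
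\item Hence the sum $F_n$ of the quantities $e^{\lambda w}$, over the $S$ workloads $w$ seen by customer $n$, satisfies $F_{n+1}\le A_nF_n+B_n$ with stationary coefficients. The load condition gives $\esp{\log A_0}<0$ for small $\lambda>0$, so an explicit series bounds the workloads.
\item A single long inter-arrival time empties every system that obeys this bound. The stationary state is obtained by starting empty after such a gap.
\end{enumerate}
Apart from basic integration theory, we use only Birkhoff's Theorem. No exponential moment is needed, because only the logarithms of the coefficients are integrated.

The ingredients have precedents. Step 1 is a direct form of a comparison that is obtained in \cite{Moy} through the auxiliary recursions. Exponential potentials are a standard tool for on-line load balancing \cite{AAFPW} and balls-into-bins processes \cite{PTW}. The series solving an affine recursion with stationary coefficients is that of Brandt \cite{Brandt86}, and Step 3 is the simplest case of the renovation idea \cite{BorFoss92}; we prove the little that we need of both. The main simplification is the use of the potential in Step 2, which replaces the construction of a finite monotonic majorant.

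Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:model} presents the model and the results. Steps 1 and 2 occupy Section \ref{sec:aux}. Step 3 is in Section \ref{sec:proofs}, where we also recover the companion theorem of \cite{Moy} on loss systems.

\section{Preliminary}
\label{sec:prelim}

\subsection{Main notation}
For $u=(u(1),\dots,u(q))\in\R^q$, we write $u^+$ for the coordinate-wise positive part of $u$ and $\overline u$ for its non-decreasing rearrangement. The set of non-decreasing vectors with finite non-negative coordinates is $\overline{(\R_+)^q}$. The vectors $\gre_1,\dots,\gre_q$ form the canonical basis, $\mathbf 1$ is their sum and $\mathbf 0$ is the null vector. Empty products equal $1$.

\subsection{Stochastic recursions}
Let $\theta$ be an invertible, measure-preserving and ergodic transformation of a probability space $(\Omega,\mathcal F,\mathbb P)$. If $X$ is a random variable or a random map, we put $X_n=X\circ\theta^n$ for $n\in\Z$. For a real integrable $X$, Birkhoff's Theorem states that almost surely (a.s.)
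\[
\lim_{k\to\infty}\frac1k\sum_{i=1}^kX_i=\lim_{k\to\infty}\frac1k\sum_{i=1}^kX_{-i}=\esp{X}.
\]
In particular, $X_{-k}/k\to0$ a.s.

Let $K$ be a random map from $\overline{(\R_+)^q}$ to itself. For a given sample, a {\em trajectory} of $K$ is any sequence $(w_n)_{n\ge m}$ in $\overline{(\R_+)^q}$, where $m\in\Z$, such that $w_{n+1}=K_n(w_n)$ for all $n\ge m$. It {\em starts empty} if $w_m=\mathbf 0$. In all almost sure statements below, the exceptional set does not depend on the trajectory.

\section{Parallel queues under J$_{p+1}$SW}
\label{sec:model}
Let $\sigma\ge0$ and $\tau>0$ be integrable random variables. Customer $n\in\Z$ brings the work $\sigma_n$ at time $T_n$, where $T_0=0$ and $T_{n+1}=T_n+\tau_n$. The input is called GI/GI if $(\sigma_n)$ and $(\tau_n)$ are i.i.d. sequences, independent of each other.

\subsection{The service profile}
Fix integers $1\le p<S$. The {\em service profile} is the ordered vector of the $S$ workloads just before an arrival. A customer who sees the profile $u\in\overline{(\R_+)^S}$ joins the server of rank
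\[
j(u)=\begin{cases}1&\text{if }u(1)=0,\\ p+1&\text{if }u(1)>0.\end{cases}
\]
The successive profiles thus form a trajectory of the random map
\[
G(u)=\overline{\left[u+\sigma\gre_{j(u)}-\tau\mathbf 1\right]^+},
\]
which is called $G^p$ in \cite{Moy}. A stationary profile is an $\overline{(\R_+)^S}$-valued random variable $W$ on $\Omega$ such that
\begin{equation}
\label{eq:statG}
W\circ\theta=G(W)\quad\text{a.s.}
\end{equation}
For the loss system with $p$ servers, where customers who find no free server are discarded, the corresponding equation in $\overline{(\R_+)^p}$ is
\begin{equation}
\label{eq:statH}
U\circ\theta=H(U)\quad\text{a.s.},\qquad\text{where }H(u)=\overline{\left[u+\sigma\ind_{\{u(1)=0\}}\gre_1-\tau\mathbf 1\right]^+}.
\end{equation}

\subsection{Main results}
Define
\[
N=\#\{k<0:\ T_k+\sigma_k>0\},\qquad
Z^{(\ell)}=\Bigl[\,\sup_{k\le-\ell}\,(T_k+\sigma_k)\Bigr]^+,\quad \ell\ge1.
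\]
Then $N_n=\#\{k<n:\ T_k+\sigma_k>T_n\}$ is the number of customers that customer $n$ would find in an infinite-server queue. The variable $Z^{(\ell)}$ is the one called $Z_\ell$ in \cite{Moy}. It is a.s. finite, since $(T_{-k}+\sigma_{-k})/k\to-\esp\tau<0$. Among $p$ distinct negative integers, one is at most $-p$, so
\begin{equation}
\label{eq:NZ}
\{N\ge p\}\subset\{Z^{(p)}>0\}.
\end{equation}

\begin{theorem}
\label{thm:main}
Let the input be GI/GI, with $\pr{\tau>x}>0$ for every $x$. Suppose that
\begin{equation}
\label{eq:condZ}
\esp\sigma\,\pr{Z^{(p)}>0}<(S-p)\,\esp\tau,
\end{equation}
or merely that
\begin{equation}
\label{eq:condN}
\esp{\sigma\ind_{\{N\ge p\}}}<(S-p)\,\esp\tau.
\end{equation}
Then (\ref{eq:statG}) has a finite solution $W$, unique up to a null set. Almost surely, every trajectory $(w_n)$ of $G$ satisfies $w_n=W\circ\theta^n$ for all large $n$.
\end{theorem}

For a GI/GI input, $\sigma$ is independent of $N$, so (\ref{eq:condZ}) does imply (\ref{eq:condN}), by (\ref{eq:NZ}). Theorem 1 of \cite{Moy} is the existence assertion under (\ref{eq:condZ}). (The value $p=S$ is formally allowed there, but (\ref{eq:condZ}) is then impossible.) It carries the further hypothesis $\pr{Z^{(p)}=0}>0$, which we do not need. The weaker condition (\ref{eq:condN}) should not be regarded as new, since it is implicit in Proposition 2 of \cite{Moy}.

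The second result is Theorem 2 of \cite{Moy}, again without the hypothesis $\pr{Z^{(p)}=0}>0$. It plays no role in the proof of Theorem \ref{thm:main}.

\begin{theorem}
\label{thm:loss}
Let the input be GI/GI, with $\pr{\tau>x}>0$ for every $x$. Then (\ref{eq:statH}) has a finite solution $U$, unique up to a null set, and $U(p+1-\ell)\le Z^{(\ell)}$ a.s. for $1\le\ell\le p$.
\end{theorem}

\section{One affine recursion}
\label{sec:aux}
In this section the input is only assumed stationary, ergodic and integrable. We first determine when a customer can find all servers busy. The idea is that once $S-p$ servers are booked beyond a given date, each of the other $p$ can be booked beyond it only by a customer who does not wait.

\begin{lemma}
\label{lemma:count}
Let $(w_k)_{k\ge m}$ be a trajectory of $G$, and let $n\ge m$ satisfy $T_m+w_m(S)\le T_n$. If $w_n(1)>0$, then $N_n\ge p$.
\end{lemma}

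\begin{proof}
For $m\le k\le n$, let $c_k$ be the number of coordinates of $w_k$ that exceed $T_n-T_k$. By assumption, $c_m=0$ and $c_n=S$. Let $m\le k<n$ and $j=j(w_k)$. Since $T_n-T_{k+1}\ge0$, we have $[x-\tau_k]^+>T_n-T_{k+1}$ if and only if $x>T_n-T_k$. So $c_{k+1}$ is the number of coordinates of $w_k+\sigma_k\gre_j$ that exceed $T_n-T_k$. Hence $c_{k+1}=c_k+1$ if
\begin{equation}
\label{eq:cross}
w_k(j)\le T_n-T_k<w_k(j)+\sigma_k,
\end{equation}
and $c_{k+1}=c_k$ otherwise.

There are therefore $p$ indices $k$ for which (\ref{eq:cross}) holds and $c_k\ge S-p$. For each of them $w_k(p+1)>T_n-T_k$, because $w_k$ is ordered. The first inequality in (\ref{eq:cross}) then forces $j\ne p+1$, so that $w_k(j)=0$, and the second reads $T_k+\sigma_k>T_n$. These $p$ indices are all counted by $N_n$.
\end{proof}

For $\lambda>0$, define the potential
\[
F(u)=\sum_{i=1}^Se^{\lambda u(i)}.
\]

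\begin{lemma}
\label{lemma:potential}
For all $u\in\overline{(\R_+)^S}$,
\[
F(G(u))\le e^{-\lambda\tau}\left(1+\frac{e^{\lambda\sigma}-1}{S-p}\,\ind_{\{u(1)>0\}}\right)F(u)+S+e^{\lambda\sigma}.
\]
\end{lemma}

\begin{proof}
Let $j=j(u)$. As $F$ is symmetric and $e^{\lambda x^+}\le1+e^{\lambda x}$,
\[
F(G(u))\le S+e^{-\lambda\tau}\left(F(u)+\bigl(e^{\lambda\sigma}-1\bigr)e^{\lambda u(j)}\right).
\]
If $u(1)=0$, then $e^{\lambda u(j)}=1$. If $u(1)>0$, then $e^{\lambda u(j)}$ is the smallest of the last $S-p$ terms of $F(u)$, so it is at most $F(u)/(S-p)$.
\end{proof}

Together, the two lemmas give a stationary bound on the largest workload.

\begin{proposition}
\label{prop:bound}
Under (\ref{eq:condN}), there is a finite random variable $M$, which is a function of $(\sigma_k,\tau_k)_{k<0}$, such that almost surely every trajectory $(w_n)_{n\ge m}$ of $G$ satisfies $\max_i w_n(i)\le M_n$
\begin{itemize}
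\item[(i)] for all $n\ge m$, if it starts empty;
\item[(ii)] for all large $n$, in any case.
\end{itemize}
\end{proposition}

\begin{proof}
Set
\[
A=e^{-\lambda\tau}\left(1+\frac{e^{\lambda\sigma}-1}{S-p}\,\ind_{\{N\ge p\}}\right),\qquad B=S+e^{\lambda\sigma}.
\]
The factor in parentheses lies between $1$ and $e^{\lambda\sigma}$, so $-\tau\le\lambda^{-1}\log A\le\sigma-\tau$. By dominated convergence and (\ref{eq:condN}),
\[
\lim_{\lambda\downarrow0}\frac{\esp{\log A}}{\lambda}=\frac{\esp{\sigma\ind_{\{N\ge p\}}}}{S-p}-\esp\tau<0.
\]
Fix $\lambda>0$ with $\esp{\log A}<0$, and let
\[
R=\sum_{k\ge1}B_{-k}\prod_{i=1}^{k-1}A_{-i},\qquad M=\frac1\lambda\log(1+R).
\]
Both are functions of $(\sigma_k,\tau_k)_{k<0}$. Since $0\le\log B\le\log(S+1)+\lambda\sigma$, the variable $\log B$ is integrable. By Birkhoff's Theorem, the $k$-th root of the $k$-th term of the series thus tends a.s. to $e^{\esp{\log A}}<1$. Hence $R$ is a.s. finite. By its definition, $R_n\ge S$ and $R_{n+1}=A_nR_n+B_n$ for all $n$.

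Now take a trajectory $(w_n)_{n\ge m}$. As $T_n\to\infty$ a.s., there is a first $n_0\ge m$ with $T_m+w_m(S)\le T_{n_0}$. Lemmas \ref{lemma:count} and \ref{lemma:potential} give
\[
F(w_{n+1})\le A_nF(w_n)+B_n,\qquad n\ge n_0.
\]
Subtracting the recursion for $R_n$ and iterating, we obtain
\[
F(w_n)-R_n\le\bigl(F(w_{n_0})-R_{n_0}\bigr)\prod_{k=n_0}^{n-1}A_k,\qquad n\ge n_0.
\]
If the trajectory starts empty, then $n_0=m$ and $F(w_m)=S\le R_m$, so the right-hand side is non-positive. In any case it tends to $0$, by Birkhoff's Theorem. Thus $e^{\lambda w_n(S)}\le F(w_n)\le1+R_n=e^{\lambda M_n}$ for the values of $n$ stated in (i) and (ii).
\end{proof}

\section{Proofs of the main results}
\label{sec:proofs}

\subsection{J$_{p+1}$SW systems}
\label{subsec:proofmain}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $M$ from Proposition \ref{prop:bound}. The variable $\tau$ is unbounded and independent of the finite variable $M+\sigma$, so $\pr{M+\sigma\le\tau}>0$. By Birkhoff's Theorem, the random set
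\[
\mathcal E=\{r\in\Z:\ M_r+\sigma_r\le\tau_r\}
\]
is a.s. unbounded in both directions. By the definition of $G$,
\begin{equation}
\label{eq:empty}
r\in\mathcal E\ \text{ and }\ \max_iu(i)\le M_r\quad\Longrightarrow\quad G_r(u)=\mathbf 0.
\end{equation}

{\em Existence.} Let $(W_{m,n})_{n\ge m}$ be the trajectory that starts empty at index $m$. Pick a negative $r\in\mathcal E$. By (i) and (\ref{eq:empty}), for every $m\le r$ we have $W_{m,r+1}=\mathbf 0$, and hence $W_{m,0}=W_{r+1,0}$. So, almost surely, $W_{m,0}$ is eventually constant as $m\to-\infty$. Its final value $W$ is an $\overline{(\R_+)^S}$-valued random variable. For $m<0$,
\[
W_{m,0}\circ\theta=W_{m+1,1}=G(W_{m+1,0}).
\]
Almost surely, for $-m$ large enough, the left-hand side equals $W\circ\theta$ and the right-hand side equals $G(W)$. This proves (\ref{eq:statG}).

{\em Coupling and uniqueness.} By (ii) and (\ref{eq:empty}), any two trajectories both equal $\mathbf 0$ at index $r+1$ when $r\in\mathcal E$ is large enough, and they agree from then on. Since $(W\circ\theta^n)_{n\ge0}$ is a.s. a trajectory, the coupling assertion follows. If $W'$ is another solution, then $(W'\circ\theta^n)_{n\ge0}$ is a.s. a trajectory as well, so
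\[
\pr{W'\ne W}=\pr{W'\circ\theta^n\ne W\circ\theta^n}\underset{n\to\infty}{\longrightarrow}0.\qedhere
\]
\end{proof}

\subsection{Loss systems}

\begin{proof}[Proof of Theorem \ref{thm:loss}]
Let $(w_n)_{n\ge m}$ be a trajectory of $H$. By induction on $n$, the positive coordinates of $w_n$ form a subfamily of the numbers
\[
T_m+w_m(i)-T_n\quad(1\le i\le p),\qquad T_k+\sigma_k-T_n\quad(m\le k<n).
\]
Suppose that $T_m+w_m(p)\le T_n$, so that only numbers of the second kind occur. If $w_n(p+1-\ell)>0$, the $\ell$ largest coordinates of $w_n$ come from $\ell$ distinct indices $k<n$, one of which is at most $n-\ell$. Therefore
\begin{equation}
\label{eq:lossbound}
w_n(p+1-\ell)\le Z^{(\ell)}\circ\theta^n,\qquad 1\le\ell\le p.
\end{equation}
Taking $\ell=1$ shows that the conclusion of Proposition \ref{prop:bound} holds for $H$, with $M=Z^{(1)}$. The implication (\ref{eq:empty}) also holds for $H$. These are the only two properties of $G$ used in Section \ref{subsec:proofmain}, so that argument yields a unique solution $U$ of (\ref{eq:statH}). By construction, $U$ is a.s. the value at index $0$ of a trajectory that starts empty, and (\ref{eq:lossbound}) with $n=0$ gives the stated bounds.
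\end{proof}

\begin{thebibliography}{10}

\bibitem{AAFPW}
J.~Aspnes, Y.~Azar, A.~Fiat, S.~Plotkin and O.~Waarts, \emph{On-line routing of virtual circuits with applications to load balancing and machine scheduling}, J. ACM \textbf{44} (1997), 486--504.

\bibitem{BacBre}
F.~Baccelli and P.~Br\'emaud, \emph{Elements of Queueing Theory}, 2nd ed., Springer, 2002.

\bibitem{BorFoss92}
A.~A. Borovkov and S.~G. Foss, \emph{Stochastically recursive sequences and their generalizations}, Siberian Adv. Math. \textbf{2} (1992), 16--81.

\bibitem{Brandt86}
A.~Brandt, \emph{The stochastic equation $Y_{n+1}=A_nY_n+B_n$ with stationary coefficients}, Adv. Appl. Probab. \textbf{18} (1986), 211--220.

\bibitem{KW55}
J.~Kiefer and J.~Wolfowitz, \emph{On the theory of queues with many servers}, Trans. Amer. Math. Soc. \textbf{78} (1955), 1--18.

\bibitem{Loynes62}
R.~M. Loynes, \emph{The stability of a queue with non-independent inter-arrival and service times}, Proc. Cambridge Philos. Soc. \textbf{58} (1962), 497--520.

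\bibitem{Moy}
P.~Moyal, \emph{On the stability of a class of non-monotonic systems of parallel queues}, arXiv:1512.04596 (2015).

\bibitem{MoyImp}
P.~Moyal, \emph{Coupling in the queue with impatience: case of several servers}, arXiv:1711.02931 (2017).

\bibitem{MoyPer}
P.~Moyal and O.~Perry, \emph{Stability of parallel server systems}, Oper. Res. (2022), doi:10.1287/opre.2021.2125; arXiv:1904.10331.

\bibitem{PTW}
Y.~Peres, K.~Talwar and U.~Wieder, \emph{The $(1+\beta)$-choice process and weighted balls-into-bins}, Proc. 21st ACM--SIAM Symposium on Discrete Algorithms, 2010.

\end{thebibliography}

\end{document}
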